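# Spectrum Allocation Based on Subspace Paving for Multipath Massive MIMO: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Users of a massive multiple-input multiple-output (MIMO) system can share a subcarrier at small cost when their multipath subspaces are jointly almost orthogonal. This paper determines how much joint orthogonality spectrum allocation can guarantee when the subspaces are known and are the same on all $F$ subcarriers. Suppose that the subspace projections sum to at most $BI$ and that each user's total pairwise overlap with the others is at most $D$, where $1\le B-1\le D\le F$. We prove that some allocation keeps the Gram matrix of every subcarrier within $(1+O((B/D)^{1/31}))\sqrt{D/F}$ of the identity, for any numbers of users and antennas. The term $\sqrt{D/F}$ cannot be lowered. Consequently, for at most $L$ paths per user and integer $B\ge2$, the worst-case number of subcarriers needed to bound every user's rate loss for all path gains is $(1+o(1))L(B-1)$ as $L\to\infty$. For every $L$, it lies between $L(B-1)/2$ and $4L(B-1)+2$. The theorem also gives the optimal leading constant for paving many Hermitian matrices simultaneously. These are existence results. For $M$ antennas and $B\gg\ln^2M$, a deterministic greedy algorithm gives every user a fixed fraction $d$ of its signal-to-noise ratio using at most $(2+o(1))(L+1)B/(1-d)^2$ subcarriers.

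**Keywords:** massive MIMO; spectrum allocation; statistical CSI; Kadison–Singer problem; paving

## 1. Introduction

A massive MIMO base station (BS) separates the users of one subcarrier by linear processing. This works well when their channels are almost orthogonal. Semi-orthogonal user selection enforces that property from instantaneous channel state information (CSI) [2]. When instantaneous CSI is too expensive, users can instead be grouped by the subspaces of their channel covariances [3]. Dou et al. [1] schedule users with a bandit algorithm, cluster them by chordal distance, and place one user from each cluster on each subcarrier.

Chordal distance compares two users at a time. A linear receiver, however, must separate each user from the span of all its co-channel users, and small pairwise overlaps can add up to exact linear dependence. The allocation stage of [1] has no guarantee against this. It is therefore natural to ask how much joint orthogonality can be guaranteed, and whether pairwise overlaps predict it.

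For one path per user, this is a form of the Kadison–Singer problem, solved by Marcus, Spielman, and Srivastava [4]. Bownik et al. showed that $O(B)$ classes suffice for unit vectors with Bessel bound $B$ [5]. Leake and Ravichandran improved the paving estimates [6]. Ravichandran and Srivastava paved $L$ zero-diagonal Hermitian contractions simultaneously, on one side of the spectrum, with $18L/\epsilon^2$ classes, and showed that this order is necessary [7]. Bownik proved selector theorems for several Bessel sequences [8]. Polynomial-time versions of the Kadison–Singer theorem appeared recently [9,10], as did a treatment of positive semidefinite summands of higher rank [11].

With $L$ paths, each user is a subspace, and every path of one user can interact with every path of another. The Gram matrix then has full $L\times L$ blocks. Splitting it into scalar matrices and applying [7] loses additional powers of $L$. To our knowledge, the optimal leading constant was unknown even for simultaneous paving, which is the case of diagonal blocks.

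This paper proves an asymptotically exact answer, $\sqrt{D/F}$, where $D$ is a sum of pairwise overlaps (Theorems 2 and 3). Interlacing polynomials alone give us a one-sided bound with an extra factor of two (Theorem 1). A two-stage scheme removes that factor and controls both sides. In the first stage, users are split into groups with little internal overlap. In the second stage, the groups are placed one at a time, so that each new overlap is almost orthogonal to the overlaps already on the subcarrier. We also give an efficient greedy algorithm with a weaker constant (Theorem 4).

## 2. Preliminaries

### 2.1. System Model

Consider an uplink with $M$ antennas, $K$ scheduled single-antenna users, and $F$ subcarriers. Each user receives one subcarrier, so an *allocation* is a partition $S_1,\dots,S_F$ of the users. Empty classes are allowed. On subcarrier $f$, the BS receives

$$y_f=\sum_{k\in S_f}h_{k,f}x_k+n_f,\qquad h_{k,f}=\sum_{l=1}^{L_k}\rho_{k,f,l}\,a(\theta_{k,l}),\qquad L_k\le L .$$

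The symbols $x_k$ have unit power, and the white Gaussian noise has variance $\sigma^2$. As in [1], the angles are fixed over the allocation period. The gains $\rho_{k,f,l}$ may vary arbitrarily with time and frequency.

Thus $h_{k,f}$ lies in a fixed subspace $\mathcal V_k$ of dimension between $1$ and $L$. We allow arbitrary subspaces, and hence arbitrary array geometries. The BS knows the subspaces when it allocates, and the co-channel vectors when it detects. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $V_k$, $P_k=V_kV_k^H$ | Orthonormal basis of $\mathcal V_k$ and its projection |
| $G=(V_j^HV_k)_{j,k}$ | Block Gram matrix |
| $B$ | Load: a number with $\sum_kP_k\preceq BI$ |
| $D$ | Overlap: a number with $\sum_{j\ne k}\operatorname{tr}(P_jP_k)\le D$ for all $k$ |
| $E_k$, $E_S$ | Coordinate projections onto the blocks of user $k$ and of the set $S$ |
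| $A[S]$ | Principal block submatrix of $A$ on $S$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Operator norm and Frobenius norm |

The squared chordal distance between users $j$ and $k$ is $\operatorname{tr}P_j+\operatorname{tr}P_k-2\operatorname{tr}(P_jP_k)$, so $D$ is computed from the same data as the clustering in [1]. One can always take $D=L(B-1)$.

### 2.2. Stable Polynomials

A nonzero real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use two standard facts [4].

**(F1)** If $X$ is Hermitian, then $\det(X+\sum_ky_kE_k)$ is stable. Differentiation, and substitution of $u+tv$ for a set of variables with $u$ real and $v\ge0$, preserve stability unless the result is zero.

**(F2)** Suppose that all convex combinations of finitely many monic polynomials of equal degree are real-rooted. Then one of these polynomials has largest root at most that of their average.

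Let $q$ be stable, with degree $r_k\ge1$ in $y_k$. Call $q$ *centered* if, for every $k$, its coefficient of $\prod_{j\ne k}y_j^{r_j}$ is $y_k^{r_k}$. The determinant in (F1) is centered when $E_kXE_k=0$ for all $k$. The *contraction* $\mathcal C_kq=\partial_k^{r_k-1}q/r_k!$ of a centered polynomial is centered.

A point $u$ is *above* $q$ if $q(u+t\mathbf 1)>0$ for all $t\ge0$. This is an open condition, because the polynomial in $t$ is monic, real-rooted, and of fixed degree.

**Lemma 1.** *Let $q$ be centered. Fix $k$, put $r=r_k$, and let $c(y')$ be the coefficient of $y_k^r$, where $y'$ denotes the other variables.*

*(a) On the set of points $u'$ above $c$, the roots $\rho_1\le\dots\le\rho_r$ of $q(\cdot,u')$ are nonnegative and are locally nonincreasing in every nonnegative direction.*

*(b) A point $(u_k,u')$ is above $q$ if and only if $u'$ is above $c$ and $u_k>\rho_r(u')$.*

**Proof.** For $v\ge0$, the polynomial $q(s,u'+tv)$ is stable. On an interval where $c(u'+tv)\neq0$, its ordered roots in $s$ are real and continuous, and they are analytic outside a finite set. A root with positive derivative would have positive imaginary part at $t+i\varepsilon$ for small $\varepsilon>0$, contradicting stability. The roots are therefore nonincreasing. For $v=\mathbf 1$ and $t\to\infty$, they tend to zero because $q$ is centered. This proves (a) and the "if" part of (b).

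Now let $u=(u_k,u')$ be above $q$. Suppose that $c(u'+t\mathbf 1)$ has a largest zero $t_0\ge0$. For $t>t_0$, the quantity $u_k+t-\rho_r(u'+t\mathbf 1)$ never vanishes and is eventually positive, so it is positive throughout. Hence

$$0<q(u+t\mathbf 1)\le c(u'+t\mathbf 1)(u_k+t)^r.$$

Letting $t\downarrow t_0$ contradicts $q(u+t_0\mathbf 1)>0$. So $u'$ is above $c$, and the same continuity argument gives $u_k>\rho_r(u')$. ∎

## 3. Two-Stage Spectrum Allocation Scheme

### 3.1. Problem Formulation

Suppose that $G[S_f]\succeq dI$ with $0<d\le1$. For $k\in S_f$, the squared distance from $h_{k,f}$ to the span of the other co-channel vectors is then at least $d\|h_{k,f}\|^2$. Both the zero-forcing and the minimum mean square error receivers therefore achieve

$$\mathrm{SINR}_k\ge d\,\|h_{k,f}\|^2/\sigma^2\qquad\text{for all path gains}. \tag{1}$$

Every user is within $\log_2(1/d)$ bit/s/Hz of its interference-free rate, at every signal-to-noise ratio. Up to this loss, the sum rate is additive over users, which is the structure that a linear bandit scheduler needs.

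Conversely, if two co-channel subspaces intersect nontrivially, the two channel vectors can coincide. Both SINRs are then below one, and the rate loss is unbounded.

Let $F^*(L,B)$ be the least $F$ with the following property: for some $d>0$, every family of subspaces of dimension at most $L$ and load $B$ has an allocation with all $G[S_f]\succeq dI$.

We work with any Hermitian block matrix $A$ such that

$$E_kAE_k=0,\qquad -I\preceq A\preceq\nu I,\qquad \|AE_k\|_F^2\le D\quad\text{for all }k, \tag{2}$$

where $\nu\ge1$ and $D>0$. The block sizes are arbitrary. For $B\ge2$, the matrix $A=G-I$ satisfies (2) with $\nu=B-1$.

### 3.2. Subcarrier Selection from Lists

Suppose that each user $k$ has $n$ options, and that option $a$ owns a block of coordinates with projection $E_{ka}$. In this subsection, $E_k=\sum_aE_{ka}$. A *selection* $\mathbf a$ picks one option for each user, and $X[\mathbf a]$ is the corresponding principal submatrix.

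The proof below adapts the random-coordinate polynomial and the root comparison of [7], and the derivative barrier of [6]. A related comparison underlies Cohen's higher-rank extension of [4]; see [8]. The point needed here is that the bound does not involve the block sizes.

**Lemma 2.** *Let $X\succeq-\mu I$ be Hermitian, where $\mu\ge0$. Suppose that $E_kXE_k=0$ and $\|XE_{ka}\|_F\le s$ for all $k$ and $a$, where $s>0$. Then some selection satisfies*

$$X[\mathbf a]\succeq-\Big(\frac{2s}{\sqrt n}+\frac\mu n\Big)I .$$

**Proof.** Pad with zero rows and columns so that every option has $\ell$ coordinates. Put

$$r=n\ell,\qquad b=\mu+s\sqrt n,\qquad \tau=\frac{ns^2}{b-\mu},\qquad x=\frac{\tau+b}{r}.$$

Then $\ell x=2s/\sqrt n+\mu/n$.

*Step 1: contraction.* Start with $q=\det(X+\sum_ky_kE_k)$ and the point $u=b\mathbf 1$, which is above $q$. We have

$$(X+b)^{-1}\preceq\frac Ib-\frac X{b^2}+\frac{X^2}{b^2(b-\mu)}.$$

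Taking the trace against $E_j$ gives

$$\frac{\partial_jq}{q}(u)\le\frac rb+\frac\tau{b^2}. \tag{3}$$

We contract the users one at a time, changing $u_k$ from $b$ to $x$ when $k$ is contracted. We claim that $u$ stays above $q$ and that (3) persists for every uncontracted $j$.

Write $q=c\prod_i(y_k-\rho_i)$. Then $\mathcal C_kq=c\,(y_k-\bar\rho)$, where $\bar\rho$ is the mean of the roots. Lemma 1 gives $0\le\rho_i<b$. Since $(b-\rho_i)^{-1}\ge b^{-1}+\rho_ib^{-2}$, inequality (3) for $j=k$ gives $r\bar\rho\le\tau$. Hence $x-\bar\rho\ge b/r$, and the new point is above $\mathcal C_kq$ by Lemma 1.

For an uncontracted $j\neq k$, we have $\partial_j\rho_i\le0$, and so

$$\frac{-\partial_j\bar\rho}{x-\bar\rho}\le\frac1b\sum_i(-\partial_j\rho_i)\le\sum_i\frac{-\partial_j\rho_i}{b-\rho_i}.$$

Adding $\partial_jc/c$ shows that the left side of (3) has not increased. Where the roots are not differentiable, apply this after a small increase of $u_j$ and pass to the limit. This proves the claim. Thus $x\mathbf 1$ is above the fully contracted polynomial $\chi$.

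*Step 2: selection.* Let each user independently draw one of its $r$ coordinates from a distribution $\pi_k$. Let $X_\omega$ be the resulting $K\times K$ principal submatrix, and put

$$\chi_\pi(y)=\mathbb E\det(X_\omega+\operatorname{diag}y).$$

Expansion in principal minors shows that $\chi_\pi$ is the full contraction of $\det(\Lambda X\Lambda+\sum_ky_kE_k)$, where $\Lambda=\operatorname{diag}(\sqrt{r\pi})$. Hence $\chi_\pi(t\mathbf 1)$ is monic and real-rooted for every $\pi$. It is affine in each $\pi_k$, and uniform distributions give $\chi$.

By (F2), we can replace each $\pi_k$ in turn by the uniform distribution on one option, without increasing the largest root. This gives a selection $\mathbf a$ such that $x\mathbf 1$ is above the full contraction of

$$p(y)=\det\Big(X[\mathbf a]+\sum_ky_kE_{k,\mathbf a(k)}\Big).$$

*Step 3: undoing the contractions.* Let $q$ be centered, with degree $\ell$ in $y_k$, and let $(x,u')$ be above $\mathcal C_kq$. By Lemma 1, the point $u'$ is above their common leading coefficient, and $x>\bar\rho$. The roots of $q(\cdot,u')$ are nonnegative, so the largest is at most $\ell\bar\rho<\ell x$. Hence $(\ell x,u')$ is above $q$.

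Applying this to each user shows that $\ell x\mathbf 1$ is above $p$. This means that $X[\mathbf a]+\ell xI\succ0$. ∎

**Theorem 1.** *Let $A$ satisfy (2), and let $F\ge1$. Some allocation satisfies*

$$A[S_f]\succeq-\big(2\sqrt{D/F}+1/F\big)I\qquad\text{for all }f.$$

*Some allocation satisfies $\|A[S_f]\|\le2\sqrt{2D/F}+\nu/F$ for all $f$.*

**Proof.** Apply Lemma 2 to the direct sum of $F$ copies of $A$. Option $f$ of user $k$ is its block in the $f$-th copy. Here $n=F$, $s^2=D$, and $\mu=1$. For the second claim, use copies of $A\oplus(-A)$, with $s^2=2D$ and $\mu=\nu$. ∎

**Lemma 3.** *Let $X_1,\dots,X_4$ be Hermitian block matrices with the same users and options, and possibly different block sizes. Suppose that their same-user blocks vanish, and that $\|X_i\|\le\mu_i$ and $\|X_iE_{ka}\|_F\le s_i$, where $\mu_i,s_i>0$. Then one selection satisfies*

$$\|X_i[\mathbf a]\|\le7\big(s_i/\sqrt n+\mu_i/n\big),\qquad i=1,\dots,4.$$

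**Proof.** Apply Lemma 2 to the direct sum of the eight matrices $\pm X_i/(s_i/\sqrt n+\mu_i/n)$. We can take $s^2=8n$ and $\mu=n$, and $2\sqrt8+1<7$. ∎

We will apply Lemma 3 to Gram matrices. Let $x_{ka}$ be matrices with a common number of rows such that

$$\|x_{ka}\|_F^2\le t,\qquad \sum_{k,a}x_{ka}x_{ka}^H\preceq\beta I.$$

Call this a *$(t,\beta)$-system*. Let $X$ be its Gram matrix with all same-user blocks set to zero. Since $X$ is a difference of two matrices with spectra in $[0,\beta]$, we have $\|X\|\le\beta$. Also, $\|XE_{ka}\|_F^2\le t\beta$. When $X$ is one of the four matrices in Lemma 3, the selection therefore satisfies

$$\|X[\mathbf a]\|\le7\Big(\sqrt{\frac{t\beta}n}+\frac\beta n\Big),\qquad \Big\|\sum_kx_{k,\mathbf a(k)}x_{k,\mathbf a(k)}^H\Big\|\le t+\|X[\mathbf a]\|\le11\Big(t+\frac\beta n\Big). \tag{4}$$

### 3.3. Spectrum Allocation Based on Overlap Grouping

We now remove the factor of two in Theorem 1. Assume that $\nu\le D\le F$, and put

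$$\epsilon=\sqrt{D/F},\qquad \eta=(\nu/D)^{1/31},\qquad m=\lceil\eta^{-3}\rceil,\qquad n=\lceil\eta F\rceil .$$

Algorithm 1 is used when $\eta\le1/110$. At any time, $S_f$ denotes the users already placed on subcarrier $f$. Write

$$\sum_fE_{S_f}AE_{S_f}=\Delta+W,$$

where $\Delta$ contains the blocks between users of the same group and $W$ contains those between different groups. For an unplaced user $k$, put $z_{kf}=E_{S_f}AE_k$.

> **Algorithm 1: Two-stage allocation**
>
> 1. Partition the users into groups $T_1,\dots,T_m$ that minimize the sum of $\|E_jAE_k\|_F^2$ over pairs in the same group.
> 2. For $i=1,\dots,m$:
>    - For each $k\in T_i$, list $n$ subcarriers $f$ such that $\|z_{kf}\|_F^2\le\epsilon^2/(1-2\eta)$ and $\|Wz_{kf}\|_F^2\le200\eta^8\epsilon^4$.
>    - Place all users of $T_i$ on listed subcarriers by Lemma 3, using the four matrices in the proof below.

The first list condition limits the size of a new overlap. The second prevents it from reinforcing the existing overlaps. The grouping step is Lovász's partition argument [12].

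**Theorem 2.** *Let $A$ satisfy (2), with $1\le\nu\le D\le F$. Then some allocation satisfies*

$$\max_f\|A[S_f]\|\le\Big(1+320\,(\nu/D)^{1/31}\Big)\sqrt{D/F}.$$

**Proof.** If $\eta>1/110$, the second bound of Theorem 1 gives $(2\sqrt2+1)\epsilon\le(1+320\eta)\epsilon$. Assume from now on that $\eta\le1/110$. Note that

$$m\le2\eta^{-3},\qquad \nu=\eta^{31}D,\qquad \nu/n\le\eta^{30}\epsilon^2 .$$

Moving a user to another group cannot improve the objective in line 1. Hence

$$\sum_{j\in T_i}\|E_jAE_k\|_F^2\le D/m\qquad\text{for }k\in T_i. \tag{5}$$

We prove by induction that, after $i$ groups have been placed,

$$\|\Delta\|\le8\eta\epsilon,\qquad \|W\|^2\le(1+3\eta+100\,i\,\eta^4)\epsilon^2, \tag{6}$$

$$\|WAE_j\|_F\le7\,i\,\eta^{15/2}\epsilon\sqrt D\qquad\text{for every user }j. \tag{7}$$

These hold for $i=0$. For any $i\le m$, inequality (6) gives $\|W\|\le(1+102\eta)\epsilon$, and so

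$$\max_f\|A[S_f]\|\le(1+110\eta)\epsilon\le2\epsilon\le2. \tag{8}$$

The case $i=m$ will therefore prove the theorem. Assume (6) and (7) for some $i<m$, and put $T=T_{i+1}$.

*Step 1: the lists exist.* The sets $S_f$ are disjoint, and $W$ commutes with each $E_{S_f}$. Thus

$$\sum_f\|z_{kf}\|_F^2\le D,\qquad \sum_f\|Wz_{kf}\|_F^2=\|WAE_k\|_F^2\le196\eta^9\epsilon^2D .$$

By Markov's inequality, at most $(1-2\eta)F$ subcarriers violate the first list condition and at most $\eta F$ violate the second. At least $n$ remain.

*Step 2: load estimates.* From $(A+I)(\nu I-A)\succeq0$ we obtain $A^2\preceq(\nu-1)A+\nu I$. With (2) and (8), this gives

$$E_kA^2E_k\preceq\nu E_k,\qquad E_{S_f}A^2E_{S_f}\preceq3\nu E_{S_f}. \tag{9}$$

Summing over $k\in T$ and the listed subcarriers $f$, we get

$$\sum_{k,f}z_{kf}z_{kf}^H\preceq3\nu I,\qquad \sum_{k,f}z_{kf}^Hz_{kf}\preceq\nu I. \tag{10}$$

*Step 3: the selection.* The options of user $k\in T$ are its listed subcarriers. We apply Lemma 3 to four matrices. Write $f(k)$ for the resulting selection, and put $z_k=z_{k,f(k)}$ and $Z=\sum_{k\in T}z_k$.

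(i) The first matrix has block $E_kAE_{k'}$ between options $(k,f)$ and $(k',f)$, and zero blocks between different subcarriers. Its norm is at most $\nu$, and (5) gives $s_1^2=D/m$. The new part of $\Delta$ therefore has norm at most

$$7\big(\sqrt{D/(mn)}+\nu/n\big)\le8\eta\epsilon.$$

Since $\Delta$ is block diagonal over the groups, the first bound in (6) persists.

(ii) The second matrix comes from the family $z_{kf}$, which is a $(2\epsilon^2,3\nu)$-system by (10). The first inequality in (4) gives

$$Z^HZ\preceq\sum_kz_k^Hz_k+20\eta^{15}\epsilon^2I. \tag{11}$$

The sum is block diagonal, so the first list condition gives $\|Z\|^2\le(1+3\eta)\epsilon^2$.

(iii) The third matrix comes from the family $Wz_{kf}$. Since $\|W\|\le2\epsilon$, this is a $(200\eta^8\epsilon^4,12\nu\epsilon^2)$-system. The second inequality in (4) gives

$$\|WZ\|\le50\eta^4\epsilon^2. \tag{12}$$

(iv) The fourth matrix protects the users placed later. Define

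$$c_{kf}(j)=\|z_{kf}^HAE_j\|_F^2+\|z_{kf}AE_j\|_F^2 .$$

By (9), $\sum_jc_{kf}(j)\le4\nu\|z_{kf}\|_F^2\le8\nu\epsilon^2$. By (10), $\sum_{k,f}c_{kf}(j)\le4\nu D$. Hence the $K\times K$ diagonal matrices with entries $\sqrt{c_{kf}(j)}$ form an $(8\nu\epsilon^2,4\nu D)$-system. By (4), for every $j$,

$$\sum_{k\in T}c_{k,f(k)}(j)\le11\big(8\nu\epsilon^2+4\nu D/n\big)\le\eta^{15}\epsilon^2D. \tag{13}$$

*Step 4: closing the induction.* The new cross-group matrix is $W'=W+Z+Z^H$. With respect to the old and new users,

$$W'=\begin{pmatrix}W&Z\\Z^H&0\end{pmatrix},\qquad W'^2=\begin{pmatrix}W^2+ZZ^H&WZ\\Z^HW&Z^HZ\end{pmatrix}.$$

The matrix $W^2+ZZ^H$ has the same norm as $\begin{pmatrix}W^2&WZ\\Z^HW&Z^HZ\end{pmatrix}$. Separating diagonal from off-diagonal blocks twice gives

$$\|W'\|^2\le\max\{\|W\|^2,\|Z\|^2\}+2\|WZ\|.$$

With (ii) and (12), this proves the second bound in (6) for $i+1$.

Finally, $ZZ^H=\sum_kz_kz_k^H$. Together with (11) and (13), this gives

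$$\|Z^HAE_j\|_F^2+\|ZAE_j\|_F^2\le\sum_kc_{k,f(k)}(j)+20\eta^{15}\epsilon^2D\le21\eta^{15}\epsilon^2D.$$

Therefore $\|(Z+Z^H)AE_j\|_F\le7\eta^{15/2}\epsilon\sqrt D$. The triangle inequality proves (7) for $i+1$. ∎

### 3.4. Optimality of the Square-Root Law

The following examples use standard block designs and conference matrices. Similar pigeonhole arguments give the known lower bounds for paving [7].

**Theorem 3.**

*(a) For every integer $F\ge1$ and every $0<D\le F$, there is a family with load $2$ and overlap $D$ for which every allocation has some $\lambda_{\min}(G[S_f])\le1-\sqrt{D/F}$.*

*(b) For integers $B\ge2$ and $L\ge1$,*

$$L(B-1)/2\le F^*(L,B)\le4L(B-1)+2.$$

*Moreover, as $L\to\infty$, uniformly in $B$,*

$$F^*(L,B)=(1+o(1))\,L(B-1).$$

*(c) For $0<\epsilon\le1$, any $L$ zero-diagonal Hermitian contractions of the same size have a common partition into*

$$\big\lceil(1+320L^{-1/31})^2L/\epsilon^2\big\rceil$$

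*classes on which all their principal submatrices have norm at most $\epsilon$. The leading coefficient $1$ cannot be lowered.*

**Proof.** (a) Take $F+1$ users. Give each pair $\{j,k\}$ its own plane, orthogonal to all the other planes. In it, choose unit vectors $v_{jk}$ and $v_{kj}$ with inner product $\sqrt{D/F}$. Let $\mathcal V_k$ be spanned by the $v_{kj}$, $j\ne k$. The load is at most $2$, and every user has overlap $D$. Two users must share a subcarrier, which gives the claim.

(b) Take $D=L(B-1)$ and $\nu=B-1$. If $F\ge4D+2$, then $2\sqrt{D/F}+1/F<1$, and Theorem 1 applies. If $F>(1+320L^{-1/31})^2D$, then Theorem 2 gives defect less than one. This proves both upper bounds.

For the lower bounds, take $v$ points and a collection of $s$-element blocks such that every pair of points lies in exactly one block. Assign orthonormal vectors to the blocks, and assign to each point the span of the vectors of its blocks. These subspaces have dimension $(v-1)/(s-1)$ and load $s$, and any two intersect nontrivially. With $\lfloor B/s\rfloor$ copies of each, all $v\lfloor B/s\rfloor$ users need distinct subcarriers. The choice $s=2$, $v=L+1$ gives the first lower bound.

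Wilson's theorem states that, for fixed $s$, such blocks exist for all sufficiently large $v\equiv1\pmod{s(s-1)}$ [13]. Taking $v=s(s-1)\lfloor L/s\rfloor+1$ gives, for large $L$,

$$F^*(L,B)\ge(s-1)(L-s)\lfloor B/s\rfloor.$$

Fix an integer $s_0\ge2$. Use $s=B$ when $B\le s_0^2$, and $s=s_0$ otherwise. Only finitely many values of $s$ occur, so for all large $L$ and all $B$,

$$F^*(L,B)\ge(1-1/s_0)^2(L-s_0^2)(B-1).$$

Since $s_0$ is arbitrary, the asymptotic formula follows.

(c) Apply Theorem 2 to the direct sum of the $L$ matrices, with $\nu=1$ and $D=L$. The block of index $k$ consists of the $k$-th coordinates of all the summands.

For sharpness, let $s\ge2$ be a power of two. Start from $C_1=0$ and define

$$C_{2s}=\begin{pmatrix}C_s&C_s+I\\C_s-I&-C_s\end{pmatrix}.$$

Then $C_s$ is skew-symmetric, its off-diagonal entries are $\pm1$, and $C_s^2=-(s-1)I$.

The affine space $\mathbb F_s^t$ has $L=(s^t-1)/(s-1)$ parallel classes of lines. For each class, place a copy of $iC_s/\sqrt{s-1}$ on each of its lines. This gives $L$ zero-diagonal Hermitian contractions. With $F=s^t-1=L(s-1)$ classes, two points share a class. One of the matrices then has an entry of modulus $\sqrt{L/F}$ inside that class. Letting $t\to\infty$ proves sharpness. ∎

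Theorems 2 and 3(a) identify the worst-case defect as $(1+o(1))\sqrt{D/F}$ whenever $B\ge2$, $D/B\to\infty$, and $F\ge D$. The examples in (b) can be realized by a uniform linear array whose paths lie on the Fourier grid.

### 3.5. Greedy Spectrum Allocation Algorithm

Lemma 2 does not give an efficient selection rule. We therefore give a separate algorithm, which combines the barrier idea of Spielman and Srivastava [14] with matrix exponential weights [15]. Fix $0<d<1$ and $0<\alpha<1-d$, and put

$$\zeta=\alpha^2,\qquad c=\zeta(1-\alpha)^2,\qquad \beta=\frac{(1-d-\alpha)^2}{2(L+1)}.$$

The algorithm fills one subcarrier at a time. With all sums taken over the users unallocated at the start of that subcarrier, define

$$\Sigma=\sum_kP_k,\quad B'=\|\Sigma\|,\quad \Omega=e^{\zeta\Sigma},\quad w_k=\operatorname{tr}(\Omega P_k),\quad w=\sum_kw_k,\quad C=\sum_k\frac{w_k}wP_k .$$

For a set $S$ of these users, let $H=[V_k]_{k\in S}$. For $b<\lambda_{\min}(G[S])$, define

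$$R_S(b)=H(G[S]-bI)^{-1}H^H,\qquad p(b)=\operatorname{tr}(CR_S(b)),\qquad g(S)=\operatorname{tr}\big(\Omega R_S(-1/\zeta)\big).$$

For $d\le b<\lambda_{\min}(G[S])$, define

$$\psi_S(b)=\big(L-b-p(b)\big)(1-d/b)-(L-1+\alpha)\ln(b/d).$$

For $S=\emptyset$, take $R_S=0$ and $\lambda_{\min}=1$.

> **Algorithm 2: Greedy allocation**
>
> While unallocated users remain:
>
> 1. Compute $\Sigma$, $B'$, $\Omega$, $w$, and $C$. Set $S=\emptyset$.
> 2. While $g(S)<c\beta w/B'$, let $b$ maximize $\psi_S$. Add to $S$ a new user $k$ with $G[S+k]\succ bI$ and
> $$\psi_S(b)-\psi_{S+k}(b)\le\frac{B'}{cw}\big(g(S+k)-g(S)\big).$$
> 3. Assign a new subcarrier to $S$.

An eigenvalue expansion of $p$ shows that $\psi_S$ is concave in $d/b$. The algorithm thus needs $K$ one-dimensional concave maximizations and $O(K^2)$ standard matrix operations.

**Theorem 4.** *For subspaces of dimension at most $L$ and load $B$, Algorithm 2 is well defined and gives $G[S_f]\succeq dI$ on every subcarrier. The number of subcarriers it uses is at most*

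$$1+\frac{2(L+1)}{(1-\alpha)^2(1-d-\alpha)^2}\Big(B+\frac{\ln M\,\ln(BM)}{\alpha^2}\Big).$$

**Proof.** *Step 1: the maximizer.* As a function of $\ln(b/d)$, the function $\psi_\emptyset$ starts at zero with slope $1-d-\alpha$. Its second derivative is at least $-(L+1)$ for $b\le1$. Hence $\sup\psi_\emptyset\ge\beta$. By induction, the rule in line 2 gives

$$\sup\psi_S\ge\beta-\frac{B'g(S)}{cw},$$

which is positive while the loop runs.

The supremum is attained at an interior point. Indeed, $\psi_S(d)=0$ and $\psi_\emptyset(1)<0$. For $S\neq\emptyset$, we have $p(b)\to\infty$ at the right endpoint, because $C$ is positive definite on the span of the remaining subspaces.

At the maximizer $b$, put $R=R_S(b)$, $Q=I-R$, and $\kappa=1-\alpha-b-p$. Since $\ln(b/d)\ge1-d/b$, positivity of $\psi_S(b)$ gives $\kappa>0$. The equation $\psi_S'(b)=0$ reads

$$(1-d/b)(L-p+bp')=\kappa.$$

Also $Q^2=Q+b\,R_S'(b)$ and $\operatorname{tr}C\le L$. Therefore

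$$(1-d/b)\operatorname{tr}(CQ^2)\le\kappa. \tag{14}$$

*Step 2: a suitable user exists.* Put $s_k=1-b-\operatorname{tr}(P_kR)\le1$. If $k\in S$, then $V_k^HRV_k\succeq I$, so $s_k<0$. If $s_k>0$, the Schur complement $\Xi_k=V_k^HQV_k-bI$ is at least $s_kI$. Hence $G[S+k]\succ bI$, and block inversion gives

$$R_{S+k}(b)=R+QV_k\Xi_k^{-1}V_k^HQ. \tag{15}$$

It follows that

$$\psi_S(b)-\psi_{S+k}(b)\le a_k/s_k,\qquad a_k=(1-d/b)\operatorname{tr}(P_kQCQ).$$

By (14), $\sum_ka_k\le B'\kappa$.

Next put $J=R_S(-1/\zeta)$, so that $0\preceq J\preceq I$, and put $e_k=\|\Omega^{1/2}JV_k\|_F^2$. Use (15) at $-1/\zeta$, together with $\|x-y\|^2\ge(1-\alpha)(\|x\|^2-\|y\|^2/\alpha)$. For $k\notin S$, this gives

$$g(S+k)-g(S)\ge\frac{\zeta}{1+\zeta}\|\Omega^{1/2}(I-J)V_k\|_F^2\ge c\,(w_k-e_k/\alpha).$$

While the loop runs, $\sum_ke_k\le B'\operatorname{tr}(\Omega J^2)\le B'g(S)\le\alpha^2w$. Thus

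$$\sum_{k:\,s_k>0}s_k(w_k-e_k/\alpha)\ge\sum_ks_kw_k-\alpha w=w\kappa.$$

Comparing with $\sum_ka_k\le B'\kappa$, some $k$ with $s_k>0$ satisfies $a_k/s_k\le(B'/w)(w_k-e_k/\alpha)$. This user meets the rule in line 2. Since $S$ grows at each step, the loop ends, and it ends with $G[S]\succeq dI$.

*Step 3: counting subcarriers.* Removing $S$ replaces $\Sigma$ by $\Sigma-HH^H$. The Golden–Thompson inequality gives

$$\operatorname{tr}e^{\zeta(\Sigma-HH^H)}\le\operatorname{tr}\big(\Omega(I+\zeta HH^H)^{-1}\big)=\operatorname{tr}\Omega-g(S).$$

Put $u=\zeta^{-1}\ln(\operatorname{tr}\Omega/M)$ and $\xi=\zeta^{-1}\ln M$. Then $B'\le u+\xi$, and convexity of $x\ln x$ gives $w\ge u\operatorname{tr}\Omega$. Each subcarrier therefore lowers $u$ by at least

$$\frac{g(S)}{\zeta\operatorname{tr}\Omega}\ge(1-\alpha)^2\beta\,\frac u{u+\xi}.$$

By concavity, it lowers $u+\xi\ln u$ by at least $(1-\alpha)^2\beta$, provided that users remain afterwards. Initially $u\le B$. While users remain, $u\ge\operatorname{tr}\Sigma/M\ge1/M$. The stated bound follows. ∎

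For fixed $d$ and $B/\ln^2M\to\infty$, letting $\alpha$ tend slowly to zero gives at most $(2+o(1))(L+1)B/(1-d)^2$ subcarriers. For small $d$ and large $L$ and $B$, this is about twice the worst-case minimum in Theorem 3(b).

## 4. Numerical Results

This section evaluates the proved bounds; no simulation is used. Table 2 takes $F=128$, as in [1]. The entries do not depend on the number of users, the number of antennas, or the signal-to-noise ratio.

**Table 2.** Guarantees for $F=128$.

| Overlap $D$ | Guaranteed $d$ (Theorem 1) | Largest loss per user (bit/s/Hz) | Upper limit on any guaranteed $d$ (Theorem 3(a)) |
|---|---|---|---|
| 2 | 0.742 | 0.44 | 0.875 |
| 8 | 0.492 | 1.03 | 0.750 |
| 18 | 0.242 | 2.05 | 0.625 |

Theorem 2 closes the gap between the second and fourth columns asymptotically. Its error term is far too large to help at these sizes, so Theorem 1 is the bound to use for small systems.

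The law also gives a loading rule. Suppose that every subspace has dimension $L$ and that the paths fill the array evenly, so that $\sum_kP_k=BI$ with $B=KL/M$. With $U=K/F$ users per subcarrier on average, we have $\sqrt{D/F}\approx L\sqrt{U/M}$ for large $B$. When $L$ is also large, the worst-case limit is therefore about $M/L^2$ users per subcarrier. Counting dimensions would suggest $M/L$.

## 5. Conclusions

This paper determined the worst-case joint orthogonality that spectrum allocation can guarantee for multipath users. When the overlap $D$ is large compared with the load $B$, and $F\ge D$, the defect is asymptotically $\sqrt{D/F}$. This gives the asymptotically exact number of subcarriers for users with many paths, and the optimal leading constant for paving many Hermitian matrices.

The results assume known subspaces that do not vary across subcarriers. The lower bounds concern guarantees for all path gains, and they do not limit average rates under a particular fading law. The allocations need not have equal class sizes, although splitting classes enforces a cap of $U$ users per subcarrier with at most $K/U$ additional subcarriers. The exact threshold for a fixed $L\ge2$, and an efficient algorithm that attains Theorem 2, are left open.
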